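# The price of Lipschitz stability in compressed sensing for $1<p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $1<p<2$. From about $k\log N$ linear measurements of $x\in\mathbb R^N$, $\ell_1$ minimisation recovers $x$ with the error bound
$$\|\Delta(\Phi x)-x\|_p\le Ck^{1/p-1}\sigma_k^1(x).\tag{1}$$
We ask how much a decoder $\Delta$ that is exact on $k$-sparse vectors must amplify, in $\ell_p$, a change of $k$ coordinates of the signal. For $N\ge k^{2/p}$, and with between $Ck\log^2N$ and $k\log^{O(1)}N$ measurements, the smallest worst-case factor is
$$k^{(p-1)(2-p)/p^2}$$
up to powers of $\log N$. The lower bound holds for every matrix and every decoder. It is attained, up to logarithms, by a polynomial time decoder which also satisfies (1) with a polylogarithmic constant. Subgaussian matrices give the strictly larger exponent $1/p-1/2$. For $N\ge k^{3-p}$, a bounded amplification factor requires at least of order $k^{4-p-2/p}$ measurements.

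## 1 The general setting

A signal $x\in\mathbb R^N$ is observed through $y=\Phi x$, where $\Phi$ is a real $n\times N$ matrix. A decoder is any map $\Delta:\mathbb R^n\to\mathbb R^N$. We write $\Sigma_k$ for the set of vectors with at most $k$ nonzero coordinates, and $\sigma_k^1(x)$ for the $\ell_1$ distance from $x$ to $\Sigma_k$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The decoder is *exact on $\Sigma_k$* if $\Delta(\Phi x)=x$ for all $x\in\Sigma_k$.

Throughout, $1\le k\le N$, $N\ge2$, and logarithms are to base 2. The letters $c,C$ denote positive constants, absolute unless we say otherwise.

**Definition 1.1** ([6]). *The matrix $\Phi$ has RIP$(k,\delta)$ if $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $x\in\Sigma_k$.*

Following [19], we call a random matrix *standard* if its entries are independent copies of $\xi/\sqrt n$, where $\xi$ is a fixed subgaussian variable with mean zero and variance one. Such a matrix has RIP$(k,\delta)$ with probability at least $1-2e^{-c\delta^2n}$ once $n\ge C\delta^{-2}k\log(eN/k)$, with constants depending on $\xi$ [10, Theorem 9.2]. Under RIP$(2k,\delta)$ with a small absolute $\delta$, the decoder
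$$\Delta_1(y)=\operatorname{Argmin}\{\|z\|_1:\Phi z=y\}$$
satisfies (1) for all $1\le p\le2$; see [5], [7] and [10, Chapters 4 and 6].

Wojtaszczyk [19, 20] studied what happens when the decoder receives $\Phi x+r$ with an unknown error $r$. For Gaussian matrices he proved
$$\|\Delta_1(\Phi x+r)-x\|_2\le C\big(\|r\|_2+k^{-1/2}\sigma_k^1(x)\big).\tag{2}$$
For other standard matrices the error is measured in a larger norm [9]. In [19] the Euclidean norm is restored by changing either the matrix or the decoder. Later results of this type are in [4, 14].

Estimate (2) is a Lipschitz condition in which one of the two points is the image of a sparse vector. It does not imply that two nearby signals with nonzero tails have nearby reconstructions. Cohen, DeVore, Petrova and Wojtaszczyk [8] proposed full Lipschitz continuity, in a freely chosen norm on $\mathbb R^n$, as the meaning of numerical stability.

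In $\ell_2$ this requirement is free. Under RIP$(2k,\delta)$ the inverse of $\Phi$ on $\Sigma_k$ is Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^n$; compare [8, Section 6.2]. Outside Hilbert space the general results of [8] lose powers of the dimension.

We show that for linear measurements and $1<p<2$, the Lipschitz form of (1) really does cost a power of $k$. This remains so when the matrix, the decoder and the norm of the error are all ours to choose. We determine that power when the number of measurements is nearly optimal.

## 2 Lipschitz stability in $\ell_p$

From now on $1<p<2$, and
$$q=\frac p{p-1},\qquad \alpha=\frac{(p-1)(2-p)}{p^2}=\frac1q-\frac2{q^2}=\frac2q\Big(\frac1p-\frac12\Big).$$
The norm naturally attached to (1) is
$$\|h\|_{p,k}=\|h\|_p+k^{-1/q}\|h\|_1 .$$

**Definition 2.1.** *The amplification of the pair $(\Phi,\Delta)$ is*
$$L_{p,k}(\Phi,\Delta)=\sup\left\{\frac{\|\Delta(\Phi(x+h))-\Delta(\Phi x)\|_p}{\|h\|_p}:\ x\in\mathbb R^N,\ h\in\Sigma_k\setminus\{0\}\right\}.$$

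Let us relate this number to measurement errors. Cut a vector $h$ into blocks $h^1,h^2,\dots$ of $s$ coordinates, in order of decreasing modulus. Since $\|h^{i+1}\|_\infty\le\|h^i\|_1/s$, we have
$$\sum_i\|h^i\|_\nu\le\|h\|_\nu+s^{1/\nu-1}\|h\|_1\qquad(\nu\ge1).\tag{3}$$
Assume that $\Phi$ has rank $n$, as we may after deleting dependent rows, and put
$$\|r\|_\Phi=\min\{\|h\|_{p,k}:\Phi h=r\}.$$
By (3),
$$\|\Delta(y)-\Delta(y')\|_p\le L_{p,k}(\Phi,\Delta)\,\|y-y'\|_\Phi\qquad(y,y'\in\mathbb R^n).$$

Conversely, take any norm on $\mathbb R^n$, scaled so that $\|\Phi h\|\le\|h\|_p$ on $\Sigma_k$. The Lipschitz constant of $\Delta$ from this norm to $\ell_p$ is at least $L_{p,k}(\Phi,\Delta)$. One such norm is $\frac12\|\cdot\|_\Phi$. So, within a factor 2, the amplification is the Lipschitz constant of the decoder in the most favourable norm for the error.

At sparse points there is no difficulty. Applying (1) to $x+h$, where $\Phi h=r$, gives the analogue of (2):
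$$\|\Delta_1(\Phi x+r)-x\|_p\le C\big(\|r\|_\Phi+k^{-1/q}\sigma_k^1(x)\big).\tag{4}$$

Our lower bounds assume much less than (1), or than exactness on $\Sigma_k$. They need only
$$\|\Delta(\Phi x)-x\|_p\le\tfrac1{12}k^{-1/q}\qquad\text{for }x\in\Sigma_k,\ \|x\|_1\le1.\tag{5}$$

**Theorem 2.2.** *Let $1<p<2$. For every $n\times N$ matrix $\Phi$ and every decoder $\Delta$ satisfying (5),*
$$L_{p,k}(\Phi,\Delta)\ge c_p\min\left\{k^{\alpha}\Big(\frac kn\Big)^{1/p},\ \frac kn\Big(\frac Nk\Big)^{1/q}\right\},$$
*where $c_p>0$ depends only on $p$.*

**Theorem 2.3.** *Let $1<p<2$ and $u\ge1$. There are a matrix $\Phi$ with at most $Cuk\log^2N$ rows and a decoder $\Delta$ such that, for all $x,h\in\mathbb R^N$ and all $y$,*
$$\|\Delta(\Phi x)-x\|_p\le C\log^5(2k)\,k^{-1/q}\sigma_k^1(x),\tag{6}$$
$$\|\Delta(y+\Phi h)-\Delta(y)\|_p\le C\log^5(2k)\,\big(1+k^\alpha u^{-1/2}\big)\|h\|_{p,k}.\tag{7}$$
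*The vector $\Delta(y)$ can be computed to accuracy $\varepsilon\|y\|_2$ in a number of arithmetic operations polynomial in $N$, $u$ and $\log(1/\varepsilon)$.*

Taking $u=1$, we obtain our main result.

**Corollary 2.4.** *Let $1<p<2$, $N\ge k^{2/p}$ and $n\ge Ck\log^2N$. Let $L^*$ be the infimum of $L_{p,k}(\Phi,\Delta)$ over all $n\times N$ matrices and all decoders exact on $\Sigma_k$. Then*
$$c_p\,\frac kn\,k^{\alpha}\le L^*\le Ck^\alpha\log^5(2k).$$
*In particular, if $n/k$ is bounded by a power of $\log N$, then $L^*$ equals $k^\alpha$ up to powers of $\log N$.*

The lower bound follows because $(N/k)^{1/q}\ge k^\alpha$ and $n\ge k$. The upper bound follows because $\|h\|_{p,k}\le2\|h\|_p$ on $\Sigma_k$. The exponent $\alpha$ vanishes at $p=1$ and at $p=2$, so the obstruction is not visible in either of the two usual norms. It is largest at $p=4/3$, where it equals $1/8$.

Solving the inequality of Theorem 2.2 for $n$ gives a second consequence.

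**Corollary 2.5.** *Let $1<p<2$, $N\ge k^{3-p}$ and $\Lambda\ge1$. If (5) holds and $L_{p,k}(\Phi,\Delta)\le\Lambda$, then*
$$n\ge c_p\Lambda^{-p}k^{1+p\alpha}=c_p\Lambda^{-p}k^{4-p-2/p}.$$

Here we used that $k(N/k)^{1/q}\ge k^{1+p\alpha}$ in this range. In the other direction, Theorem 2.3 with $u=k^{2\alpha}$ gives polylogarithmic amplification from $Ck^{1+2\alpha}\log^2N$ measurements. We do not close the gap between the exponents $1+p\alpha$ and $1+2\alpha$. Nor do we determine the logarithmic factors in Corollary 2.4.

Standard matrices cannot replace the matrices of Theorem 2.3.

**Theorem 2.6.** *Let $1<p<2$ and let $\Phi$ be standard, with $n\ge Ck\log(eN/k)$ and $N\ge Cn$. With probability at least $1-4e^{-cn}$, every decoder satisfying (5) has*
$$L_{p,k}(\Phi,\Delta)\ge c\,k^{1/p-1/2}(k/n)^{1/p},$$
*and some decoder exact on $\Sigma_k$ has $L_{p,k}(\Phi,\Delta)\le Ck^{1/p-1/2}$. The constants depend only on the distribution of the entries.*

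The closest earlier lower bound that we know is due to Allen-Zhu, Gelashvili and Razenshteyn [1]. They prove that a matrix with $\|\Phi x\|_p\asymp\|x\|_p$ on $\Sigma_k$ needs about $k^p$ rows. This settles the problem of noisy recovery when the error is required to be measured in $\ell_p$. By (4), that obstruction disappears when the norm of the error is free. The obstruction in Theorem 2.2 persists for every norm. Curiously, the exponent $4-p-2/p$ also occurs in a secondary term of the upper bound [1, Theorem 3.1].

## 3 Arbitrary matrices

In this section we prove Theorem 2.2. Write $L=L_{p,k}(\Phi,\Delta)$ and assume that $L<\infty$. From the decoder we will build an operator of rank at most $n$ and trace at least $k/3$. We then show that such a trace forces $L$ to be large.

The first step averages derivatives along a subspace. This idea goes back to Lindenstrauss [15].

**Lemma 3.1.** *Assume (5). For every set $S$ of $k$ indices there is a matrix $M^S=(M^S_{ij})_{i\in S,\,j\le N}$ whose rows lie in the row space of $\Phi$, and such that*
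$$\|M^Sh\|_p\le L\|h\|_p\quad(h\in\Sigma_k),\qquad\sum_{i\in S}M^S_{ii}\ge\frac k3 .$$

*Proof.* Consider the map $x\mapsto k\Delta(\Phi x/k)$. It is Lipschitz on $\mathbb R^N$ and invariant under translations by $\ker\Phi$. By (5), on the cube $[-1,1]^S$ it differs from the identity by at most $k^{1/p}/12$ in $\ell_p$.

Convolve it with a smooth probability density supported close to the origin. This gives a smooth map $P$ with the same invariance, such that
$$\|P'(x)h\|_p\le L\|h\|_p\quad(x\in\mathbb R^N,\ h\in\Sigma_k),\qquad \|P(x)-x\|_p\le\frac{k^{1/p}}6\quad(x\in[-1,1]^S).$$
Let $\zeta$ be uniformly distributed on $[-1,1]^S$, and set
$$M^S_{ij}=\mathbb E\big[(1-\zeta_i^2)\,\partial_jP_i(\zeta)\big].$$
The gradients of the $P_i$ are orthogonal to $\ker\Phi$, hence so are the rows of $M^S$. The norm estimate holds because $0\le1-\zeta_i^2\le1$.

Integration by parts in $\zeta_i$ gives $M^S_{ii}=2\mathbb E\,\zeta_iP_i(\zeta)$. Therefore
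$$\sum_{i\in S}M^S_{ii}\ge2\mathbb E\big(\|\zeta\|_2^2-\|\zeta\|_q\|P(\zeta)-\zeta\|_p\big)\ge2\Big(\frac k3-\frac k6\Big)=\frac k3.\qquad\square$$

The second step is a trace inequality. Its proof is modelled on Pietsch's estimates of eigenvalues by Weyl numbers [17]. We use John's theorem in the following form.

**Theorem 3.2** (John; see [2, Lecture 3]). *Every $m$-dimensional real normed space carries an inner product whose norm satisfies $|f|\ge\|f\|$, together with finitely many vectors $v_l$ and weights $c_l>0$, such that for all $f$*
$$|\langle f,v_l\rangle|\le\|f\|,\qquad\sum_lc_l\langle f,v_l\rangle^2=|f|^2,\qquad\sum_lc_l=m .$$

For a finite set $\Omega$, we write $\|\cdot\|_{L_\nu}$ for the norm with respect to the uniform probability on $\Omega$. The norm $\|\cdot\|_\nu$ still refers to counting measure.

**Lemma 3.3.** *Let $|\Omega|=Rk$ with $R\ge1$, and let $T:\mathbb R^\Omega\to\mathbb R^\Omega$ be linear of rank at most $n$. Suppose that*
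$$\|(Tf)_U\|_q\le k^{1/q}\|f\|_{L_q}\qquad\text{for all }f\text{ and all }|U|\le k.\tag{8}$$
*Then*
$$\operatorname{tr}T\le C_p\big(k^{2/q^2}n^{1/p}+nR^{-1/q}\big).$$

*Proof.* Suppose that $\|f\|_{L_q}\le1$, and let $U$ index the $k$ largest coordinates of $Tf$ in modulus. Condition (8) has three consequences:

- $\|Tf\|_\infty\le k^{1/q}$;
- $\|(Tf)_U\|_{L_q}\le R^{-1/q}$;
- $|Tf|\le1$ outside $U$.

Since $q>2$, the last two give
$$\|Tf\|_{L_q}\le\|Tf\|_{L_2}^{2/q}+R^{-1/q}.\tag{9}$$

Let $E$ be the range of $T$, and let $m\le n$ be its dimension. The trace of $T$ equals the trace of its restriction to $E$. Apply Theorem 3.2 to $(E,\|\cdot\|_{L_q})$. Choose an orthonormal basis $f_1,\dots,f_m$ for the resulting inner product which diagonalises the quadratic form $\|Tf\|_{L_2}^2$. Order it so that $\|Tf_i\|_{L_2}$ is nonincreasing.

For each $\omega\in\Omega$, the functional $f\mapsto Tf(\omega)$ has norm at most $k^{1/q}$ on $(E,|\cdot|)$. Thus $\sum_i|Tf_i(\omega)|^2\le k^{2/q}$. Averaging over $\omega$ gives $\sum_i\|Tf_i\|_{L_2}^2\le k^{2/q}$, and so
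$$\|Tf_i\|_{L_2}\le k^{1/q}i^{-1/2}.$$

For $j\ge0$ put $I_j=\{i\le m:2^j\le i<2^{j+1}\}$ and $E_j=\operatorname{span}\{f_i:i\in I_j\}$. If $f\in E_j$ and $|f|\le1$, then $\|f\|_{L_q}\le1$ and $\|Tf\|_{L_2}\le k^{1/q}2^{-j/2}$. By (9),
$$\|Tf\|_{L_q}\le\beta_j:=k^{2/q^2}2^{-j/q}+R^{-1/q}.$$
Hence each functional $f\mapsto\langle Tf,v_l\rangle$ has norm at most $\beta_j$ on $(E_j,|\cdot|)$. It follows that
$$\sum_{i\in I_j}|Tf_i|^2=\sum_lc_l\sum_{i\in I_j}\langle Tf_i,v_l\rangle^2\le m\beta_j^2 .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{tr}T=\sum_i\langle Tf_i,f_i\rangle\le\sqrt m\sum_{2^j\le m}2^{j/2}\beta_j\le C_p\big(k^{2/q^2}m^{1-1/q}+mR^{-1/q}\big).$$
In the last step we summed two geometric series, using $1/2-1/q>0$. $\square$

*Proof of Theorem 2.2.* Let $R=\lfloor N/k\rfloor$, and split $\Omega=\{1,\dots,Rk\}$ into sets $S_1,\dots,S_R$ of size $k$. Define
$$(Tf)(j)=\frac1{LR}\sum_{b=1}^R\sum_{i\in S_b}M^{S_b}_{ij}f(i),\qquad j\in\Omega .$$
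Here $L>0$ by Lemma 3.1. The range of $T$ consists of restrictions to $\Omega$ of vectors from the row space of $\Phi$, so $T$ has rank at most $n$. By Lemma 3.1 again, $\operatorname{tr}T\ge k/(3L)$.

Let $|U|\le k$. The columns of $M^{S_b}$ indexed by $U$ form a matrix of norm at most $L$ in $\ell_p$. Its transpose therefore has norm at most $L$ in $\ell_q$. Thus
$$\|(Tf)_U\|_q\le\frac1R\sum_b\|f_{S_b}\|_q\le R^{-1/q}\|f\|_q=k^{1/q}\|f\|_{L_q},$$
which is (8). Since $R\ge N/(2k)$, Lemma 3.3 gives
$$k\le C_pL\big(k^{2/q^2}n^{1/p}+n(k/N)^{1/q}\big).$$
This is the claim, because $1-2/q^2=\alpha+1/p$. $\square$

## 4 Standard matrices

For a standard matrix, every vector of the row space is spread out. This makes Lemma 3.1 more restrictive.

Assume the hypotheses of Theorem 2.6. With the stated probability, $\Phi$ has RIP$(8k,1/10)$ and
$$\|\Phi^T\lambda\|_2^2\ge\frac N{4n}\|\lambda\|_2^2\qquad(\lambda\in\mathbb R^n).\tag{10}$$
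Indeed, the smallest singular value of $\sqrt n\,\Phi^T$ is at least $\sqrt N-C\sqrt n-t$ with probability at least $1-2e^{-ct^2}$ [18, Theorem 5.39]. We may also assume that $N\ge32n$.

Let $f=\Phi^T\lambda$. By RIP, the $k$ largest coordinates of $f$ have Euclidean norm at most $2\|\lambda\|_2$. The remaining coordinates therefore have modulus at most $2\|\lambda\|_2/\sqrt k$. By (10), their squares sum to at least $\frac N{8n}\|\lambda\|_2^2$. Consequently
$$\|\Phi^T\lambda\|_p^p\ge\frac N{16n}\,k^{1-p/2}\|\lambda\|_2^p.\tag{11}$$

Now take any set $S$ of size $k$, and write the rows of $M^S$ as $\Phi^T\lambda_i$. The columns of $\Phi$ have norm at most 2, so the trace bound of Lemma 3.1 gives $\sum_i\|\lambda_i\|_2\ge k/6$. By convexity, $\sum_i\|\lambda_i\|_2^p\ge6^{-p}k$.

Every column of $M^S$ has $\ell_p$ norm at most $L$. Summing first by columns and then by rows, and using (11), we get
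$$NL^p\ge\sum_{i,j}|M^S_{ij}|^p\ge\frac{N}{16\cdot6^p\,n}\,k^{2-p/2}.$$
This is the lower bound of Theorem 2.6. The upper bound is Lemma 5.2(a) below, with $s=k$ and $\nu=p$. $\square$

## 5 An algorithm with the optimal exponent

We now prove Theorem 2.3. The indices are distributed into cells, so that a typical cell receives about $\ell$ of the $k$ important coordinates. Each cell is decoded by a Euclidean method, which costs a factor $\ell^{1/p-1/2}$ in $\ell_p$.

A perturbation may, however, put all its $k$ coordinates into one cell. This is harmless once $\ell\ge k^{2/q}$, and that choice of $\ell$ produces the factor $k^\alpha$. Overloaded cells leave about $k/\ell$ wrong coordinates. These are few enough to be corrected at a polylogarithmic cost.

Hashing into cells, voting and decoding the residual are familiar from [11, 13]. A cascade of doubly logarithmic length, built from expanders and inner codes, appears in [12]. Our inner decoder is a variant of iterative thresholding [3, 16]. The task here is to control these devices at every input, including inputs far from the sparse vectors.

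### The inner decoder

Let $x_1^*\ge x_2^*\ge\dots$ be the moduli of the coordinates of $x$, followed by zeros. For an integer $s\ge1$ put
$$\tau(x)=\frac1s\sum_{s<i\le2s}x_i^*,\qquad Q(x)_j=\operatorname{sgn}(x_j)\big(|x_j|-\tau(x)\big)_+ .$$

**Lemma 5.1.** *The map $Q$ takes values in $\Sigma_{2s}$ and fixes every point of $\Sigma_s$. For $\nu\ge1$,*
$$\|Q(x)-Q(x')\|_\nu\le5\max_{|U|\le4s}\|(x-x')_U\|_\nu .$$

*Proof.* The first two claims hold because $\tau(x)\ge x^*_{2s}$, and $\tau=0$ on $\Sigma_s$.

Let $U$ be the union of the index sets of the $2s$ largest coordinates of $x$ and of $x'$. Both $Q(x)$ and $Q(x')$ vanish outside $U$, and restriction to $U$ changes neither threshold. Rearrangement does not increase $\ell_\nu$ distances, so
$$|\tau(x)-\tau(x')|\le s^{-1/\nu}\|(x-x')_U\|_\nu .$$
Finally, $|Q(x)_j-Q(x')_j|\le|x_j-x'_j|+|\tau(x)-\tau(x')|$. Taking the $\ell_\nu$ norm over $U$ gives the constant $1+4^{1/\nu}\le5$. $\square$

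**Lemma 5.2.** *Let $\Psi$ be a matrix with $N$ columns. In each of the following cases there is a decoder $D$, with values in $\Sigma_{2s}$ and exact on $\Sigma_s$, such that $e=D(y+\Psi h)-D(y)$ satisfies the stated bound for all $y$, all $h$ and all $1\le\nu\le2$.*

*(a) If $\Psi$ has RIP$(8s,\delta)$ with $\delta\le1/10$, then*
$$\|e\|_\nu\le5\|h\|_\nu+120\,\delta\,s^{1/\nu-1/2}\big(\|h\|_2+s^{-1/2}\|h\|_1\big).$$

*(b) If the columns of $\Psi$ are unit vectors whose pairwise inner products have modulus at most $\mu=1/(40sk^{1/q})$, then*
$$\|e\|_\nu\le10\|h\|_\nu+k^{-1/q}\|h\|_1 .$$

*Proof.* Put $G=\Psi^T\Psi-I$, and let $|U|\le4s$. We have
$$\|(Gz)_U\|_\nu\le\tfrac1{10}\|z\|_\nu\qquad(z\in\Sigma_{4s}).\tag{12}$$
In case (a) this holds for $\nu=2$, even with $\delta$ in place of $1/10$. In case (b) it holds for every $\nu$, because $\|(Gz)_U\|_\nu\le(4s)^{1/\nu}\mu\|z\|_1$ for all $z$.

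By Lemma 5.1 and (12), the map
$$z\mapsto Q(\Psi^Ty-Gz)$$
contracts Euclidean distances on the closed set $\Sigma_{2s}$ by the factor $1/2$. Let $D(y)$ be its unique fixed point. If $y=\Psi x$ with $x\in\Sigma_s$, this fixed point is $x$. Comparing two fixed point equations gives
$$\|e\|_\nu\le5\max_{|U|\le4s}\|(h+Gh-Ge)_U\|_\nu .\tag{13}$$

In case (b), $\|(Gh)_U\|_\nu\le\frac1{10}k^{-1/q}\|h\|_1$. Inserting this and (12) into (13) proves the claim.

In case (a), put $H=\|h\|_2+s^{-1/2}\|h\|_1$. By (3), $\|(Gh)_U\|_2\le\delta H$. Then (13) with $\nu=2$ gives $\|e\|_2\le11H$. Hence
$$\|(Gh-Ge)_U\|_\nu\le(4s)^{1/\nu-1/2}\cdot12\,\delta H,$$
and a second use of (13) finishes the proof. $\square$

Matrices as in (a) exist with at most $C\delta^{-2}s\log N$ rows: take a standard matrix, or the identity if $8s\ge N$. Matrices as in (b) exist with at most $Cs^2k^{2/q}\log N$ rows: take a normalised random sign matrix, and apply Hoeffding's inequality to each pair of columns.

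### One round

**Lemma 5.3.** *Let $w\ge1$, and let $d$ be the least multiple of 4 greater than $\log N$. There are $d$ partitions of $\{1,\dots,N\}$, each into $B\le Cw$ labelled and possibly empty cells, with the following property. For every family $W$ of at most $dw$ cells, fewer than $16w$ indices belong to $d/4$ or more cells of $W$.*

*Proof.* Let $B=\lceil Aw\rceil$, where $A$ is a large constant, and let $v=\lceil16w\rceil$. In each partition, assign the indices to cells independently and uniformly.

Fix $W$. The number of cells of $W$ containing a given index is a sum of independent indicators with total mean at most $d/A$. It reaches $d/4$ with probability at most
$$\frac{(d/A)^{d/4}}{(d/4)!}\le(4e/A)^{d/4}.$$
There are at most $(eB/w)^{dw}\le(2eA)^{dv/16}$ families $W$. So the probability that some family has $v$ such indices is at most
$$\big[N(2eA)^{d/16}(4e/A)^{d/4}\big]^v .$$
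Choose $A$ so that $(2eA)^{1/16}(4e/A)^{1/4}\le1/4$. The probability is then at most $N^{-v}<1$. $\square$

Fix such partitions and a pair $(\Psi,D)$ from Lemma 5.2. A *round* with parameters $(w,s)$ is the following pair $(\Theta,F)$.

1. The measurements are $\Theta x=(\Psi x_J)_J$, where $J$ runs over all $dB$ cells.
2. Given $y=(y_J)_J$, form the vectors $z^t=\sum_JD(y_J)_J$ for $t=1,\dots,d$. The sum runs over the cells of the $t$-th partition.
3. For each index $j$, discard the $d/4$ largest and the $d/4$ smallest of the numbers $z^1_j,\dots,z^d_j$. Let $F(y)_j$ be the mean of the others.

**Lemma 5.4.** *Let $1\le\nu\le2$.*

*(i) If $\|D(y+\Psi h)-D(y)\|_\nu\le a\|h\|_\nu+b\|h\|_1$ for all $y,h$, then*
$$\|F(y+\Theta h)-F(y)\|_\nu\le2a\|h\|_\nu+2b\|h\|_1\qquad\text{for all }y,h.$$

*(ii) Every value of $F$ has at most $8Bs$ nonzero coordinates.*

*(iii) For every $x$ and every family $W$ of at most $dw$ cells, there is a decomposition $x-F(\Theta x)=v+g$, independent of $\nu$, with $v\in\Sigma_{16w}$ and*
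$$\|g\|_\nu\le2B^{1/\nu}\max_{J\notin W}\|D(\Psi x_J)-x_J\|_\nu .$$

*Proof.* Sorting does not increase $\ell_1$ distances. Hence the mean in step 3 changes by at most $2/d$ times the sum of the absolute changes of its $d$ arguments.

(i) The cells of one partition are disjoint. So each $z^t$ changes by at most $a\|h\|_\nu+b\|h\|_1$ in $\ell_\nu$. Now sum over $t$ and multiply by $2/d$.

(ii) The vectors $z^t$ have at most $2sBd$ nonzero coordinates in total. For $F(y)_j\ne0$, more than $d/4$ of the numbers $z^t_j$ must be nonzero.

(iii) Let $v$ be the restriction of $x-F(\Theta x)$ to the exceptional indices of Lemma 5.3, and let $j$ be any other index. Replace $z^t_j$ by $x_j$ whenever the cell of $j$ in partition $t$ is not in $W$. Fewer than $d/4$ of the numbers now differ from $x_j$, so step 3 returns $x_j$. Therefore, coordinatewise,
$$|g|\le\frac2d\sum_{J\notin W}\big|(D(\Psi x_J)-x_J)_J\big| .$$
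Grouping the cells by partition gives the bound. $\square$

### Correcting few coordinates

**Proposition 5.5.** *For every real $K\ge1$ there are a matrix $\Gamma$ with at most $CKk^{2/q}\log^2N$ rows and a decoder $\Delta'$, exact on $\Sigma_K$, such that*
$$\|\Delta'(y+\Gamma h)-\Delta'(y)\|_{p,k}\le C\log^5(2K)\,\|h\|_{p,k}\qquad\text{for all }y,h.$$

*Proof.* Put $s_i=2^{2^i+5}$, $K_0=K$ and $K_{i+1}=16K_i/s_i$. By induction,
$$K_is_i=2^{6-i}K.\tag{14}$$
Let $\rho$ be the first $i\ge0$ with $K_i<s_i$. Then $K_\rho\ge1$. If $\rho\ge1$, then $s_{\rho-1}\le K$. So in all cases $2^\rho\le2\log(2K)$.

For $i<\rho$, let $(\Theta_i,F_i)$ be a round with parameters $(K_i/s_i,s_i)$ and an inner pair of type (b). It has at most $CK_is_ik^{2/q}\log^2N$ rows. Given $x\in\Sigma_{K_i}$, let $W$ consist of the cells containing more than $s_i$ nonzero coordinates of $x$. There are at most $dK_i/s_i$ such cells, and every other cell is decoded exactly. By Lemma 5.4(iii),
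$$x-F_i(\Theta_ix)\in\Sigma_{K_{i+1}}.\tag{15}$$

Let $(\Theta_\rho,F_\rho)$ be a single pair of type (b) with $s=\lceil K_\rho\rceil$. It is exact on $\Sigma_{K_\rho}$ and has at most $CK_\rho s_\rho k^{2/q}\log N$ rows.

Stack $\Theta_0,\dots,\Theta_\rho$ to form $\Gamma$. By (14), it has the required number of rows. For $y=(y_0,\dots,y_\rho)$, define
$$z_{-1}=0,\qquad z_i=z_{i-1}+F_i(y_i-\Theta_iz_{i-1}),\qquad\Delta'(y)=z_\rho .$$
By (15), this decoder is exact on $\Sigma_K$.

Lemmas 5.2(b) and 5.4(i), used with $\nu=p$ and $\nu=1$, give for every $i\le\rho$
$$\|F_i(y_i+\Theta_ih)-F_i(y_i)\|_{p,k}\le24\|h\|_{p,k}.$$
Let $z_i'$ be the iterates for the data $y+\Gamma h$, and put $e_i=h-(z_i'-z_i)$. The two arguments of $F_i$ differ by $\Theta_ie_{i-1}$. Hence $\|e_i\|_{p,k}\le25\|e_{i-1}\|_{p,k}$. Since $e_{-1}=h$ and $25<2^5$, we obtain
$$\|z'_\rho-z_\rho\|_{p,k}\le(1+25^{\rho+1})\|h\|_{p,k}\le C\log^5(2K)\,\|h\|_{p,k}.\qquad\square$$

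### The decoder of Theorem 2.3

Put
$$\ell=\lceil k^{2/q}\rceil\le k,\qquad\delta=\frac1{10\sqrt u},\qquad K=\frac{48k}\ell .$$

1. Take a round $(\Theta,F)$ with parameters $(3k/\ell,\ell)$ and an inner pair of type (a) with this $\delta$.
2. Take $(\Gamma,\Delta')$ from Proposition 5.5 with this $K$, and measure $\Phi x=(\Theta x,\Gamma x)$.
3. Decode by $\Delta(y,y')=F(y)+\Delta'\big(y'-\Gamma F(y)\big)$.

We have $B\ell\le Ck$ and $Kk^{2/q}\le48k$. So $\Phi$ has at most $Cuk\log^2N$ rows.

*Proof of (7).* Let $e=F(y+\Theta h)-F(y)$. We have
$$\|h\|_2\le\|h\|_p,\qquad\ell^{-1/2}\le k^{-1/q},\qquad\ell^{1/p-1/2}\le2k^\alpha .$$
So Lemmas 5.2(a) and 5.4(i) give
$$\|e\|_p\le C\big(1+k^\alpha u^{-1/2}\big)\|h\|_{p,k}.$$
By Lemma 5.4(ii), $e$ has at most $Ck$ nonzero coordinates. Hence $\|e\|_{p,k}\le C\|e\|_p$.

The argument of $\Delta'$ changes by $\Gamma(h-e)$. By Proposition 5.5, the value of $\Delta$ changes in $\ell_p$ by at most
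$$\|e\|_p+C\log^5(2k)\,\|h-e\|_{p,k}.$$
This gives (7). $\square$

*Proof of (6).* Put $\sigma=\sigma_k^1(x)$. Let $S$ index the $2k$ largest coordinates of $x$, or all of them if $N<2k$. Then $\|x_{S^c}\|_1\le\sigma$ and $\|x_{S^c}\|_\infty\le\sigma/k$.

Let $W$ consist of the cells $J$ for which
$$|J\cap S|>\ell\qquad\text{or}\qquad\|x_{J\setminus S}\|_1>\ell\sigma/k .$$
Each partition contains at most $3k/\ell$ such cells.

For $J\notin W$, the inner decoder recovers $x_{J\cap S}$ exactly. Moreover, $\|x_{J\setminus S}\|_\nu\le\ell^{1/\nu}\sigma/k$ for all $\nu\ge1$. Lemma 5.2(a), with $h=x_{J\setminus S}$, gives
$$\|D(\Psi x_J)-x_J\|_\nu\le30\,\ell^{1/\nu}\sigma/k\qquad(1\le\nu\le2).$$
By Lemma 5.4(iii), we can write $x-F(\Theta x)=v+g$ with $v\in\Sigma_K$ and $\|g\|_\nu\le Ck^{1/\nu-1}\sigma$. Taking $\nu=p$ and $\nu=1$, we get $\|g\|_{p,k}\le Ck^{-1/q}\sigma$.

Finally, $\Delta'(\Gamma v)=v$, so
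$$\Delta(\Phi x)-x=\Delta'(\Gamma v+\Gamma g)-\Delta'(\Gamma v)-g .$$
Proposition 5.5 now gives (6). $\square$

It remains to count operations. The decoder uses polynomially many matrix multiplications, sortings and evaluations of inner decoders. Each inner value is the fixed point of an explicit contraction with ratio $1/2$.

There are $O(\log\log(4k))$ rounds. An error made in one round grows by a factor of at most 25 in the norm $\|\cdot\|_{p,k}$ in each later round. All intermediate vectors are bounded by $\|y\|_2$ times a polynomial in $Nu$. So $O(\log(Nu/\varepsilon))$ iterations for each inner value suffice for accuracy $\varepsilon\|y\|_2$. This completes the proof of Theorem 2.3.
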